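# The rise and fall of the Patnaik–Pearson dimension in deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Patnaik–Pearson dimension of a data manifold evolves through a deep, randomly initialised network at the edge of chaos, for example a ReLU network. The number of points $N$, the width $m$ and the depth $L$ grow together, with $N$ and $L$ small compared with $m$. For a Gaussian point cloud with Pareto tail exponent $\alpha<2$, we prove that the dimension rises from $o(N)$ to $N-o(N)$ at a depth which is a power of $\log N$, and falls back at depths of order $m/N$. We find both profiles exactly. The fall is universal: it is governed by a single Burgers-type equation, which does not involve the data and involves the activation only through a rescaling of depth. Its solution develops a Pareto tail with exponent 1, although all the weights are Gaussian.

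## 1 Introduction

This paper computes the dimension of the internal representations of a random neural network as a function of depth.

Ansuini et al. [1] observed that the TwoNN dimension of the representations in trained networks first rises and then falls. Schulte and Rügamer [22] point out that Lipschitz layers cannot increase the true intrinsic dimension. They find the same profile in the entropy of the covariance spectrum, which suggests that the spectrum is the object to study.

Hadfield [7] introduced a spectral measure for this purpose. The Patnaik–Pearson dimension $\mathrm{PP}(X)$ is $(\sum_i s_i)^2/\sum_i s_i^2$, where the $s_i$ are the singular values of the centred data matrix. He studied the operations of a network one at a time, and found that some raise $\mathrm{PP}$ while others lower it. He then asked, in [7, Section 4], for a differential equation describing their combined effect over many layers.

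At infinite width, a layer applies a fixed function to the correlation of each pair of points [18, 9]. Liang and Tran-Bach [15] read this function as the generating function of a branching process. They, and Joudaki et al. [11], give conditions under which depth makes the Gram matrix well conditioned. For power-law data, Paquette, Xiao and Zhu [17] prove that one polynomial layer preserves the exponent, and observe numerically that further layers flatten the spectrum.

At finite width, Fan and Wang [5] find the spectrum for many nearly orthogonal points, at fixed depth. For a fixed number of points and growing depth, see Li, Nica and Roy [14], and for unmodified ReLU, [10, 13]. The closest work to ours is that of Li, de Dios Pont, Nica and Roy [12]. They derive a Burgers equation for the spectrum of a deep *linear* network, by first sending $L,m\to\infty$ and afterwards $N\to\infty$. Their time variable $NL/m$ also appears in the work of Hanin and Zlokapa [8].

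Here we treat nonlinear networks, and take the three limits together. For Hadfield's Gaussian point cloud with tail exponent $\alpha<2$, we prove that the representation $X_L$ at depth $L$ satisfies (Theorem 4.1)

$$\frac1N\,\mathrm{PP}(X_L)=\Phi\Big(\frac{L}{L_*}\Big)\,\Psi\Big(\frac{\gamma NL}{m}\Big)+o(1)\tag{1}$$

in probability, whenever $m/(NL_*)\to\infty$ and $L/m\to0$. For ReLU, $\gamma=2$ and $L_*$ is an explicit multiple of $(\log N)^{1/\alpha}$. The function $\Phi$ increases from 0 to 1. The function $\Psi$ decreases from 1 to 0, and is given by

$$\Psi(t)=\left(\frac2\pi\int_0^1\sqrt{\frac{1-\tau}{\tau}\cdot\frac{\sin\vartheta}{\vartheta}}\;d\tau\right)^2,\qquad \vartheta\tan\frac\vartheta2=t\tau,\quad 0\le\vartheta<\pi .\tag{2}$$

The falling part holds far beyond this model (Theorem 3.1). It applies to any inputs of which no two are parallel, once the network is wide and deep enough to separate them. Let $\mu_t$ be the limiting spectral distribution of the rescaled, centred Gram matrix at $t=\gamma NL/m$, and put $T(t,z)=\int\frac{x}{x+z}\,d\mu_t(x)$. Then

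$$\partial_tT=zT\,\partial_zT+\frac1t\Big((1+z)\,\partial_zT+\frac{1-T}{z}\Big).\tag{3}$$

This answers Hadfield's question for random feedforward networks at the edge of chaos. The first term comes from finite width, and is the one found in [12]. The second comes from the activation. Its coefficient is exactly $1/t$, whether the activation is smooth or has a corner.

After a change of scale, (3) is the large-$N$ equation of the matrix Kesten diffusion with zero drift parameter. That equation was derived and solved in the physics literature by Gautié, Bouchaud and Le Doussal [6]; see also [20, 3]. Our contribution is to prove that nonlinear networks obey it, and to obtain the full profile (1). One consequence is that a rise and fall in spectral dimension can occur without any training.

## 2 Preliminaries

Throughout, $C$ and $c$ are positive constants depending only on the activation, the bias variance and any parameters declared to be fixed.

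### 2.1 Matrices

We write $J$ for the $N\times N$ matrix of ones and $P=I-J/N$. The trace norm is $\|A\|_1$, the Frobenius norm is $\|A\|_F$, and the entrywise product is $A\circ B$. The matrix $f[A]$ has entries $f(A_{ij})$. If the rows of $X$ are the data points and $G$ is a positive multiple of $PXX^TP$, then $\mathrm{PP}(X)=(\operatorname{Tr}G^{1/2})^2/\operatorname{Tr}G$.

**The $T$-transform:** For $A\succeq0$ and $z>0$, put $T(A,z)=\frac1N\operatorname{Tr}A(A+z)^{-1}$. A prime denotes $\partial_z$. We have $0\le T\le\min\{1,\operatorname{Tr}A/(Nz)\}$ and $-1\le zT'\le0$. Each derivative of $T$ is bounded on compact subsets of $(0,\infty)$, uniformly in $A$. Also

$$\frac1N\operatorname{Tr}A^{1/2}=\frac1\pi\int_0^\infty T(A,z)\,z^{-1/2}\,dz.\tag{4}$$

**Perturbation of eigenvalues:** The ordered eigenvalues of two symmetric matrices differ by at most $\|A-B\|_1$ in $\ell^1$, and by at most $\|A-B\|_F$ in $\ell^2$ [4]. So for $A,B\succeq 0$ and $z$ in a fixed compact subset of $(0,\infty)$,

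$$\begin{gathered}|T(A,z)-T(B,z)|+|T'(A,z)-T'(B,z)|\le\tfrac CN\|A-B\|_1,\\ |\operatorname{Tr}A^{1/2}-\operatorname{Tr}B^{1/2}|\le(N\|A-B\|_1)^{1/2}.\end{gathered}\tag{5}$$

**Entrywise products:** A correlation matrix is a positive semidefinite matrix with unit diagonal. If $H$ is one and $A$ is symmetric, then the eigenvalues of $A\circ H$ are majorised by those of $A$ (Bapat and Sunder [2]).

**Distance matrices:** We call $D_{ij}=\frac12|y_i-y_j|^2$ the distance matrix of the points $y_i$. For any $\sigma>0$ we have $D_{ij}=\langle a_i,b_j\rangle$, where

$$a_i=(D_{i1}/\sqrt\sigma,\ \sqrt\sigma,\ y_i-y_1),\qquad b_j=(\sqrt\sigma,\ D_{j1}/\sqrt\sigma,\ y_1-y_j).$$

Here $|a_i|^2=|b_i|^2=\sigma k_i^2$, with $k_i=1+D_{i1}/\sigma$. Since $\|AB^T\|_1\le\|A\|_F\|B\|_F$, for real numbers $s_i,s_i'$ we get

$$\|(s_iD_{ij}s_j')_{ij}\|_1\le\sigma\Big(\sum_i s_i^2k_i^2\Big)^{1/2}\Big(\sum_i s_i'^2k_i^2\Big)^{1/2}.\tag{6}$$

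For a second distance matrix $\tilde D$ and any $\tilde\sigma>0$, taking tensor products gives

$$\|D\circ\tilde D\|_1\le\sigma\tilde\sigma\sum_i(1+D_{i1}/\sigma)^2(1+\tilde D_{i1}/\tilde\sigma)^2.\tag{7}$$

### 2.2 Networks at the edge of chaos

The inputs $x_1^0,\dots,x_N^0$ are unit vectors in $\mathbb R^d$. Each layer consists of a weight matrix, an activation and a normalisation:

$$y_i=m^{-1/2}\varphi(W_{\ell+1}x_i^\ell+b_{\ell+1})\in\mathbb R^m,\qquad x_i^{\ell+1}=y_i/|y_i|.\tag{8}$$

If $y_i=0$ we use a fixed unit vector. The weights are $N(0,1)$, the biases are $N(0,\sigma_b^2)$ with $\sigma_b\ge0$, and all are independent. The function $\varphi$ is Lipschitz. The matrix $X_\ell$ has rows $x_i^\ell$, and $\mathbb E_\ell$ denotes expectation given the first $\ell$ layers.

Let $g,g'$ be standard Gaussians with correlation $\rho$, and let $b$ be an independent bias. The Hermite expansion gives

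$$\kappa(\rho):=\mathbb E\,\varphi(g+b)\varphi(g'+b)=\sum_{p\ge0}c_p\rho^p,\qquad c_p\ge0.$$

Put $\chi(u)=\kappa(1-u)-(1-u)$ and $\gamma=\mathbb E\,\varphi'(g+b)^4$. We assume throughout that

$$\mathbb E\,\varphi(g+b)^2=\mathbb E\,\varphi'(g+b)^2=1,\qquad \chi(u)\sim c_\varphi u^{1+\beta}\quad(u\downarrow0),\tag{9}$$

for some $c_\varphi>0$ and $0<\beta\le1$. The first condition says that $\kappa(1)=\kappa'(1)=1$, and defines the edge of chaos [18, 9].

For $\varphi=\sqrt2\,\mathrm{ReLU}$ and $\sigma_b=0$, (9) holds with $\beta=\frac12$, $c_\varphi=2\sqrt2/(3\pi)$ and $\gamma=2$. By homogeneity, (8) is then an ordinary ReLU network with its output normalised. If $\varphi'$ is Lipschitz and non-constant, the second condition follows from the first, with $\beta=1$. This covers a rescaled $\tanh$ at its critical bias variance.

### 2.3 Infinite width and branching processes

As in [15], regard $\kappa$ as the offspring generating function of a branching process $Z_\ell$ with $Z_0=1$. By (9) this process is critical. Let $q_\ell=\mathbb P(Z_\ell>0)$, and let $\pi_\ell$ be the law of $Z_\ell$ given $Z_\ell>0$. Then $q_{\ell+1}=q_\ell-\chi(q_\ell)$, so $q_{\ell+1}^{-\beta}-q_\ell^{-\beta}\to\beta c_\varphi$. Hence

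$$q_\ell\sim(\beta c_\varphi\ell)^{-1/\beta},\qquad q_\ell\le C/\ell,\qquad \chi(q_\ell)/q_{\ell+1}\le C/\ell.\tag{10}$$

Slack's theorem [24] states that if $p$ has law $\pi_\ell$, then $q_\ell\, p$ converges in distribution to a positive random variable $Y$ with

$$\mathbb E\,e^{-sY}=1-(1+s^{-\beta})^{-1/\beta}.\tag{11}$$

The typical squared distance at depth $\ell$ is of order $q_\ell$, so we define

$$K_\ell=X_\ell X_\ell^T,\qquad U_\ell=J-K_\ell,\qquad Q_\ell=J-U_\ell/q_\ell,\qquad G_\ell=PQ_\ell P=PK_\ell P/q_\ell.\tag{12}$$

Note that $U_\ell$ is a distance matrix. A bar denotes the same objects at infinite width, defined by $\bar K_0=K_0$ and $\bar K_{\ell+1}=\kappa[\bar K_\ell]$. Thus

$$\bar Q_\ell=\sum_{p\ge1}\pi_\ell(p)\,K_0^{\circ p}\tag{13}$$

is a correlation matrix.

The left side of the next formula is a probability generating function with no constant term. Separating its linear term, we write

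$$\frac{\kappa(1-q_\ell+q_\ell x)-(1-q_{\ell+1})}{q_{\ell+1}}=(1-\eta_\ell)x+\eta_\ell h_\ell(x),\qquad 1-\frac2{q_\ell}\le x\le1,\tag{14}$$

where $h_\ell$ is the generating function of a law on $\{2,3,\dots\}$.

**Lemma 2.1.** *We have $\eta_\ell\sim1/\ell$, $\ |h_\ell'(x)|\le C|x|$ and $\|h_\ell[\bar Q_\ell]-I\|_1\le\|\bar Q_\ell-I\|_1$. Moreover $\|\bar Q_\ell-I\|_1$ is non-increasing in $\ell$, and $\operatorname{Tr}\bar Q_\ell^{1/2}$ is non-decreasing.*

**Proof:** Write $q=q_\ell$. Differentiating (14) gives

$$\eta_\ell=\frac{q\chi'(q)-\chi(q)}{q_{\ell+1}},\qquad h_\ell'(x)=\frac{q\,\big(\chi'(q)-\chi'(q(1-x))\big)}{q\chi'(q)-\chi(q)}.$$

Since $\chi$ is convex on $[0,1]$, we have $\chi'(u)\sim(1+\beta)c_\varphi u^\beta$. So $\eta_\ell\sim\beta c_\varphi q^\beta\sim1/\ell$, and $h_\ell'(1)$ is bounded. For $|x|\le1$ the power series gives $|h_\ell'(x)|\le h_\ell'(1)|x|$.

For $0\le u\le2$ and integers $j\ge0$,

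$$0\le1-(1-u)^j\le\min\{2,ju\}\le4(1+u/q)\big(1-(1-q)^j\big).\tag{15}$$

As $\chi'(u)=\sum_{p\ge1}pc_p(1-(1-u)^{p-1})$, it follows that $0\le\chi'(u)\le4(1+u/q)\chi'(q)$. This bounds $h_\ell'(x)$ for $x<-1$.

Finally, each of $h_\ell[\bar Q_\ell]$ and $\bar Q_{\ell+1}=(1-\eta_\ell)\bar Q_\ell+\eta_\ell h_\ell[\bar Q_\ell]$ has the form $\bar Q_\ell\circ H$, for a correlation matrix $H$. The remaining claims follow by majorisation. ∎

The exponent $\beta$ cancels in $\eta_\ell\sim1/\ell$. This is the reason that (3) is universal.

**Definition 2.1.** A sequence of input sets, indexed by $N\to\infty$, is *resolved at depth* $L_0=L_0(N)\ge1$ if $\|\bar Q_{L_0}-I\|_1=o(N)$.

**Lemma 2.2.** *Suppose that $|\langle x_i^0,x_j^0\rangle|\le1-\delta_N<1$ for all $i\ne j$. Then the inputs are resolved at any depth $L_0$ with $L_0\,(\delta_N/\log N)^\beta\to\infty$.*

**Proof:** The norm $\|K_0^{\circ p}-I\|_1$ is always at most $2N$, and is at most 1 when $p\ge2\log N/\delta_N$. By (10) and (11), the latter range has $\pi_{L_0}$-probability tending to 1. Now use (13). ∎

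## 3 The evolution of the Patnaik–Pearson dimension

In this section the inputs are deterministic. With $\vartheta$ as in (2), define

$$\zeta_t(\tau)=\frac{1-\tau}{\tau}\cdot\frac{\sin\vartheta}{\vartheta}.\qquad\text{For }t>0\text{ this equals }\ \frac{2(1-\tau)}{t\,(\tau^2+\vartheta^2/t^2)}.\tag{16}$$

For each $t\ge0$, $\zeta_t$ is a decreasing diffeomorphism from $(0,1)$ onto $(0,\infty)$. Put $\varepsilon=\gamma N/m$ and $t_\ell=\varepsilon\ell$.

**Theorem 3.1.** *Let $N\to\infty$, and suppose that the inputs are resolved at some depth $L_0=o(m/N)$. For any depths $L$ with $L_0\le L=o(m)$,*

$$\frac1N\mathrm{PP}(X_L)-\Psi(t_L)\to0\quad\text{in probability.}$$

*If $t_L\to t<\infty$, then the empirical spectral distribution of $G_L$ converges weakly, in probability, to the law $\mu_t$ whose transform is determined by $T(t,\zeta_t(\tau))=\tau$. This transform solves (3).*

We first show that each entry of $Q_\ell$ stays close to its infinite-width value. The spectrum does not, since entrywise errors of size $N^{-1/2}$ are enough to change it. We then compute the effect on the spectrum of each operation in (8).

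### 3.1 Pairs of points

**Lemma 3.1.** *For fixed $k\ge2$, all $i,j$ and all $L\le m$,*

$$\|(Q_L-\bar Q_L)_{ij}\|_{L^k}\le C\sqrt{L/m},\qquad\text{and hence}\qquad\|(U_L)_{ij}\|_{L^k}\le Cq_L.$$

**Proof:** Write $u_\ell=(U_\ell)_{ij}$, $\bar u_\ell=(\bar U_\ell)_{ij}$ and $\psi(u)=1-\kappa(1-u)$. Then $\bar u_{\ell+1}=\psi(\bar u_\ell)\le\bar u_\ell$, and $\bar u_\ell\le2q_\ell$ by (13).

In layer $\ell+1$ put $n_i=|y_i|$, and let $D$ and $E$ be the distance matrices of the $y_i$ and of the $n_i$ respectively. When $n_in_j>0$,

$$(U_{\ell+1})_{ij}=\frac{D_{ij}-E_{ij}}{n_in_j}.\tag{17}$$

Given the first $\ell$ layers, each of $n_i^2-1$, $\ n_i^2-n_j^2$ and $D_{ij}-\psi(u_\ell)$ is an average of $m$ independent centred terms. Since $\varphi$ is Lipschitz, the Marcinkiewicz–Zygmund inequality bounds their conditional $L^k$ norms, for any fixed $k$, by

$$C/\sqrt m,\qquad C\sqrt{u_\ell/m},\qquad Cu_\ell/\sqrt m\tag{18}$$

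respectively. By Bernstein's inequality, $n_i^2\in[\frac12,2]$ except with probability $2e^{-cm}$. Expanding (17) about $n_i=n_j=1$ therefore gives

$$u_{\ell+1}=\psi(u_\ell)+\xi+\xi',\qquad \xi=D_{ij}-\psi(u_\ell)-\tfrac12\psi(u_\ell)(n_i^2+n_j^2-2).$$

Here $\mathbb E_\ell\xi=0$, $\ \|\xi\|_{L^k}\le C\|u_\ell\|_{L^k}/\sqrt m$ and $\|\xi'\|_{L^k}\le C\|u_\ell\|_{L^k}/m+Ce^{-cm}$.

Next we show that $\psi$ does not amplify relative errors. For $0\le\bar\rho\le1$ and $|\rho|\le1$ we have $|\rho^p-\bar\rho^p|\le|\rho-\bar\rho|\sum_{n<p}\bar\rho^n$. So, with $w_\ell=\bar u_\ell+q_L$,

$$|\psi(u_\ell)-\psi(\bar u_\ell)|\le\frac{\bar u_{\ell+1}}{\bar u_\ell}|u_\ell-\bar u_\ell|\le\frac{w_{\ell+1}}{w_\ell}|u_\ell-\bar u_\ell|\qquad\text{if }\bar u_\ell\le1,$$

where $0/0$ is read as 1. The condition $\bar u_\ell\le1$ holds as soon as $q_\ell\le\frac12$. In the boundedly many earlier layers we use $|\psi'|\le1$.

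We also have $w_{\ell+1}\ge cw_\ell$ in every layer. Indeed $\psi(u)\ge q_1u$ on $[0,1]$ by concavity, and $\psi(u)\ge\sum_{p\text{ odd}}c_p$ on $[1,2]$. If this sum vanishes, the layers are even functions. We may then change the sign of $x_j^0$ to arrange that $\bar u_0\le1$.

Let $e_\ell=\|u_\ell-\bar u_\ell\|_{L^k}/w_\ell$, so that $e_0=0$ and $\|u_\ell\|_{L^k}\le w_\ell(1+e_\ell)$. We use the inequality $\|A+B\|_{L^k}^2\le\|A\|_{L^k}^2+(k-1)\|B\|_{L^k}^2$, valid when $\mathbb E(B\mid A)=0$ [21]. Since $e^{-cm}/q_L\le C/m$ by (10), it gives

$$e_{\ell+1}^2\le A_\ell\,e_\ell^2+C(1+e_\ell^2)/m,$$

where $A_\ell\le C$ always and $A_\ell=1$ once $q_\ell\le\frac12$. Hence $e_L^2\le CL/m$. As $w_L\le3q_L$, the lemma follows. ∎

### 3.2 Activation functions

Given the first $\ell$ layers, the pre-activations of one neuron at the $N$ points form a vector $g+b\mathbf 1$, with $g\sim N(0,K_\ell)$. Put $v=P\varphi(g+b\mathbf 1)/\sqrt{q_{\ell+1}}$, and let $v_1,\dots,v_m$ be the copies of $v$ belonging to the $m$ neurons. Define

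$$\hat\Sigma_\ell=\frac1m\sum_{a=1}^mv_av_a^T,\qquad \Sigma_\ell=\mathbb E_\ell\,vv^T=\frac{P\kappa[K_\ell]P}{q_{\ell+1}}=(1-\eta_\ell)G_\ell+\eta_\ell Ph_\ell[Q_\ell]P.\tag{19}$$

A layer thus acts in three steps, $G_\ell\mapsto\Sigma_\ell\mapsto\hat\Sigma_\ell\mapsto G_{\ell+1}$. The first step mixes in a small multiple of the identity.

**Lemma 3.2.** *(a) For fixed $k$ and $1\le\ell\le m$, the $L^k$ norm of $\|\Sigma_\ell-G_\ell\|_1$ is at most $CN/\ell$.*

*(b) Suppose the inputs are resolved at depth $L_0$, and fix $A>0$. Then $\mathbb E\|h_\ell[Q_\ell]-I\|_1=o(N)$, uniformly for $L_0\le\ell\le Am/N$.*

**Proof:** (a) Since $\sum c_p=\sum pc_p=1$, we have $\chi(u)=\sum_pc_p\sum_{1\le j<p}u\,(1-(1-u)^j)$. So

$$\chi[U_\ell]=\sum_pc_p\sum_{1\le j<p}U_\ell\circ(J-K_\ell^{\circ j}).$$

Now $J-K_\ell^{\circ j}$ is the distance matrix of the points $(x_i^\ell)^{\otimes j}$. Apply (7) with $\sigma=q_\ell$ and $\tilde\sigma=1-(1-q_\ell)^j$, and then (15). This gives

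$$\|\chi[U_\ell]\|_1\le25\,\chi(q_\ell)\sum_i\big(1+(U_\ell)_{i1}/q_\ell\big)^4.$$

We have $q_{\ell+1}(\Sigma_\ell-G_\ell)=\chi(q_\ell)G_\ell+P\chi[U_\ell]P$ and $\|G_\ell\|_1=\sum_{ij}(U_\ell)_{ij}/(Nq_\ell)$. The claim follows from (10) and Lemma 3.1.

(b) The matrices $Q_\ell$ and $\bar Q_\ell$ have the same diagonal. By the bound $|h_\ell'(x)|\le C|x|$ and Lemma 3.1,

$$\mathbb E\|h_\ell[Q_\ell]-h_\ell[\bar Q_\ell]\|_F^2\le C\sum_{i\ne j}\Big((\bar Q_\ell)_{ij}^2\frac\ell m+\frac{\ell^2}{m^2}\Big)\le\frac CN\|\bar Q_\ell-I\|_1^2+C=o(N).$$

So this difference has expected trace norm $o(N)$. By Lemma 2.1, $\|h_\ell[\bar Q_\ell]-I\|_1=o(N)$ as well. ∎

### 3.3 Finite width

From now on $z$ lies in a fixed compact subset of $(0,\infty)$. The matrix $\Sigma_\ell$ may have very large eigenvalues, so we need an expansion that does not involve its operator norm.

**Lemma 3.3.** *Let $v$ be any random vector in $\mathbb R^N$, and put $\Sigma=\mathbb Evv^T$, $\ R=(\Sigma+z)^{-1}$ and $\Lambda=1+\mathbb E|v|^6/N^3$. Let $\hat\Sigma$ be the average of $m\ge N$ independent copies of $vv^T$. Then*

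$$\Big|\mathbb E\,T(\hat\Sigma,z)-T(\Sigma,z)+\frac z{Nm}\mathbb E\big[(v^TRv)(v^TR^2v)\big]\Big|\le C\Lambda\Big(\frac Nm\Big)^{6/5}+\frac1m.$$

*Moreover $T(\hat\Sigma,z)$ and $T'(\hat\Sigma,z)$ have variance at most $C\Lambda/m$.*

**Proof:** Replacing one sample $v$ by $v'$ moves $\hat\Sigma$ by at most $(|v|^2+|v'|^2)/m$ in trace norm. The variance bounds follow from (5) and the Efron–Stein inequality.

Put $B=R^{1/2}(\hat\Sigma-\Sigma)R^{1/2}$. Then $I+B\succ0$ and $(\hat\Sigma+z)^{-1}=R^{1/2}(I+B)^{-1}R^{1/2}$. With $r(x)=-x^3/(1+x)$, we get

$$T(\hat\Sigma,z)-T(\Sigma,z)=\frac zN\operatorname{Tr}R\big(B-B^2-r(B)\big).$$

We have $\mathbb EB=0$ and $m\,\mathbb E\operatorname{Tr}RB^2=\mathbb E[(v^TRv)(v^TR^2v)]-\operatorname{Tr}R(R\Sigma)^2$. The last trace lies in $[0,N/z]$.

For the remainder, let $f(x)=\min\{x^2,|x|^3\}$. If $x\ge-\frac12$ then $|r(x)|\le2f(x)$. Let $\Pi$ be the spectral projection of $B$ onto $(-1,-\frac12)$, where $f\ge\frac18$. Then $0\preceq R^{1/2}r(B)\Pi R^{1/2}\preceq(\hat\Sigma+z)^{-1}$, so this matrix has trace at most $\operatorname{rank}(\Pi)/z$. Altogether,

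$$z\,|\operatorname{Tr}Rr(B)|\le8\operatorname{Tr}f(B).$$

Put $w=R^{1/2}v$, so that $\mathbb Eww^T\preceq I$, and let $M=(m/N)^{1/5}$. Write $B=B_1+B_2$, where $B_1$ is the centred average of the copies of $ww^T\mathbf 1\{|w|^2\le MN\}$. Since $f(x+y)\le8|x|^3+4y^2$, perturbation of eigenvalues gives $\operatorname{Tr}f(B)\le8\operatorname{Tr}|B_1|^3+4\|B_2\|_F^2$. For the second term,

$$\mathbb E\|B_2\|_F^2\le\frac{\mathbb E|w|^6}{mMN}\le\frac{C\Lambda N^2}{Mm}.$$

Each centred summand $A$ of $B_1$ satisfies $\|A\|\le MN$ and $\mathbb EA^2\preceq MN\cdot I$. Expanding, and using $\operatorname{Tr}(AA')^2\le\operatorname{Tr}A^2A'^2$, we find

$$\mathbb E\operatorname{Tr}B_1^2\le N\frac{MN}m,\qquad\mathbb E\operatorname{Tr}B_1^4\le N\Big(\frac{MN}m\Big)^3+3N\Big(\frac{MN}m\Big)^2.$$

By Cauchy–Schwarz, $\mathbb E\operatorname{Tr}|B_1|^3\le2N(MN/m)^{3/2}$. With our choice of $M$, this gives $\mathbb E\operatorname{Tr}f(B)\le C\Lambda N(N/m)^{6/5}$. ∎

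Write $T_\ell=T(G_\ell,z)$. We use $\mathcal M$ for any random variable, determined by the first $\ell+1$ layers, with $\mathbb E_\ell\mathcal M=0$ and $\mathbb E\mathcal M^2\le C/m$. In the rest of this section, error terms are measured in $L^1$ unless stated otherwise.

**Lemma 3.4.** *Let $N\to\infty$, $\ \varepsilon\to0$ and $\ell_1\to\infty$. Uniformly for $\ell_1\le\ell\le m$,*

$$T(\hat\Sigma_\ell,z)=T(\Sigma_\ell,z)+\varepsilon zT_\ell T_\ell'+\mathcal M+o(\varepsilon).$$

**Proof:** We have $|v|^2\le C\sum_i(g_i-g_1)^2/q_\ell$. By Lemma 3.1, each moment of $|v|^2/N$ is therefore bounded. Apply Lemma 3.3 conditionally on the first $\ell$ layers. It remains to evaluate the product of the quadratic forms.

Define $r_i$ by $\varphi(g_i+b)-\varphi(g_1+b)=\varphi'(g_1+b)(g_i-g_1)+r_i$. With $u=(U_\ell)_{i1}$ we can write $g_i-g_1=-ug_1+\sqrt{2u-u^2}\,g^\perp$, for an independent standard Gaussian $g^\perp$. Since $\varphi$ is Lipschitz, it is differentiable almost everywhere. Dominated convergence gives $\mathbb E_\ell r_i^4=u^2\varpi(u)$, where $\varpi$ is bounded and $\varpi(u)\to0$ as $u\to0$. Since $q_\ell\to0$, Lemma 3.1 now shows that $\mathbb Er_i^4=o(q_\ell^2)$, uniformly in $i$. Hence

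$$v=\varphi'(g_1+b)\,\tilde g+e,\qquad\tilde g=Pg/\sqrt{q_{\ell+1}},\qquad\mathbb E|e|^4=o(N^2).$$

The conditional covariance of $\tilde g$ is $\tilde G=(q_\ell/q_{\ell+1})G_\ell$. By Lemma 3.2(a), $\|\tilde G-\Sigma_\ell\|_1=o(N)$ in $L^2$. Let $R=(\Sigma_\ell+z)^{-1}$. For $j=1,2$, the form $\tilde g^TR^j\tilde g$ has conditional mean $\operatorname{Tr}\tilde GR^j$, and conditional variance at most

$$C\|R^{1/2}\tilde GR^{1/2}\|_F^2\le C\big(N+\|\tilde G-\Sigma_\ell\|_1^2\big).$$

Using (5), we obtain, with errors $o(1)$ in $L^2$,

$$\tfrac1Nv^TRv=\varphi'(g_1+b)^2\,T_\ell+o(1),\qquad\tfrac1Nv^TR^2v=-\varphi'(g_1+b)^2\,T_\ell'+o(1).$$

The conditional expectation of their product is $-\gamma T_\ell T_\ell'+o(1)$, as required. ∎

### 3.4 Normalisation

**Lemma 3.5.** *For $m\ge N$ and $1\le\ell\le m$, we have $T_{\ell+1}=T(\hat\Sigma_\ell,z)+\mathcal M+O\big((\ell m)^{-1/2}\big)$.*

**Proof:** We use the notation of (17), in which $\hat\Sigma_\ell=-PDP/q_{\ell+1}$ and $G_{\ell+1}=-PU_{\ell+1}P/q_{\ell+1}$. The event that some $n_i^2$ lies outside $[\frac12,2]$ has probability at most $2me^{-cm}$, and contributes $O(1/m)$. On its complement,

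$$(U_{\ell+1})_{ij}-\frac{D_{ij}}{n_1^2}=\Big(\frac1{n_i}-\frac1{n_1}\Big)\frac{D_{ij}}{n_j}+\frac{D_{ij}}{n_1}\Big(\frac1{n_j}-\frac1{n_1}\Big)-\frac{E_{ij}}{n_in_j}.$$

Apply (6) with $\sigma=q_\ell$ to the first two terms, and with $\sigma=q_\ell/m$ to the third. By (18) and Lemma 3.1,

$$\frac1N\|G_{\ell+1}-\hat\Sigma_\ell/n_1^2\|_1=O\Big(\sqrt{q_\ell/m}+1/m\Big)=O\big((\ell m)^{-1/2}\big).$$

By (5), it remains to consider

$$T(\hat\Sigma_\ell/n_1^2,z)=T(\hat\Sigma_\ell,n_1^2z)=T(\hat\Sigma_\ell,z)+(n_1^2-1)\,zT'(\hat\Sigma_\ell,z)+O(1/m).$$

By the variance bound in Lemma 3.3, replacing $T'(\hat\Sigma_\ell,z)$ by its conditional mean costs a further $O(1/m)$. The middle term is then of the form $\mathcal M$. ∎

### 3.5 The differential equation

**Proof of Theorem 3.1:** Note that $\varepsilon\to0$, because $L_0\ge1$. By Lemma 2.1, $\|\bar G_L-I\|_1=o(N)$. By Lemma 3.1,

$$\mathbb E\,|\operatorname{Tr}G_L-\operatorname{Tr}\bar G_L|\le CN\sqrt{L/m},\qquad\mathbb E\|G_L-\bar G_L\|_1\le CN\sqrt{t_L}.\tag{20}$$

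So $\frac1N\operatorname{Tr}G_L\to1$. Passing to a subsequence, we may assume that $t_L\to t\in[0,\infty]$. We now find the limit of $T(G_L,z)$. If $t=0$, it is $1/(1+z)$ by (20), as claimed.

If $t>0$, we follow the network through the layers $\ell_1\le\ell<L$, chosen as follows.

- If $t<\infty$, fix a small $\delta>0$ and put $\ell_1=\lceil\delta/\varepsilon\rceil$ and $\iota=1$. Then $\ell_1\ge L_0$ for large $N$.
- If $t=\infty$, fix a large $A$ and put $\ell_1=L-\lceil A/\varepsilon\rceil$ and $\iota=0$.

In both cases $\ell_1\to\infty$, and there are $O(1/\varepsilon)$ layers.

In the first case, (19) and Lemma 3.2(b) show that $\Sigma_\ell$ is within $o(\varepsilon N)$ of $G_\ell+\eta_\ell(I-G_\ell)$ in trace norm. Here $\eta_\ell\sim\varepsilon/t_\ell$. Moving each eigenvalue $x$ of $G_\ell$ to $x+\eta_\ell(1-x)$ changes $T_\ell$ by

$$\frac{\eta_\ell z}N\operatorname{Tr}(I-G_\ell)(G_\ell+z)^{-2}+O(\eta_\ell^2)=\eta_\ell\Big((1+z)T_\ell'+\frac{1-T_\ell}z\Big)+O(\eta_\ell^2).$$

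In the second case, Lemma 3.2(a) gives $T(\Sigma_\ell,z)=T_\ell+O(1/\ell)=T_\ell+o(\varepsilon)$. Combining either of these with Lemmas 3.4 and 3.5,

$$T_{\ell+1}-T_\ell=\varepsilon\Big[zT_\ell T_\ell'+\frac\iota{t_\ell}\Big((1+z)T_\ell'+\frac{1-T_\ell}z\Big)\Big]+\mathcal M+o(\varepsilon)+O\big((\ell m)^{-1/2}\big).\tag{21}$$

As in [12], we use characteristics on the real axis. Let $z(s)$ and $\tau(s)\in(0,1)$ be a deterministic solution of

$$\dot z=-z\tau-\iota\,\frac{1+z}s,\qquad\dot\tau=\iota\,\frac{1-\tau}{sz},\tag{22}$$

with $z(s)$ in a fixed compact subset of $(0,\infty)$ for $t_{\ell_1}\le s\le t_L$. Put $e_\ell=T(G_\ell,z(t_\ell))-\tau(t_\ell)$. By (21) and Taylor's theorem,

$$e_{\ell+1}=(1-\varepsilon a_\ell)e_\ell+\mathcal M+o(\varepsilon)+O\big((\ell m)^{-1/2}\big),\qquad a_\ell=-zT_\ell'+\frac\iota{t_\ell z}\in[0,C].$$

By Doob's inequality, the largest absolute partial sum of the last three terms has expectation $O(\sqrt{L/m})+o(1)=o(1)$. The weights $\prod_{\ell<k<L}(1-\varepsilon a_k)$ lie in $[0,1]$ and are monotone in $\ell$. Summation by parts therefore gives

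$$e_L=\Theta\,e_{\ell_1}+o(1),\qquad\text{for a random }\Theta\in[0,1].\tag{23}$$

Suppose that $0<t<\infty$. Given $\tau_*\in(0,1)$, choose $\omega\in(0,\pi/t)$ with $\omega\tan(\omega t/2)=\tau_*$, and set

$$\tau(s)=\omega\tan\frac{\omega s}2,\qquad z(s)=\frac{2(1-\tau(s))}{s\,(\omega^2+\tau(s)^2)}=\zeta_s(\tau(s)).$$

Then $\dot\tau=(\omega^2+\tau^2)/2$ and $\frac d{ds}(sz)=-1-sz\tau$, which is (22). At the starting layer, $\tau\le C\delta$ and $z\ge c/\delta$, with constants independent of $\delta$. Since $\mathbb E\,T(G_\ell,z)\le C/z$, we get $\mathbb E|e_{\ell_1}|\le C\delta$. Letting $N\to\infty$ and then $\delta\to0$ in (23) shows that $T(G_L,\zeta_t(\tau_*))\to\tau_*$ in $L^1$.

Suppose that $t=\infty$. Given $z_*>0$, take a constant $\tau\in(0,1)$ and $z(s)=z_*e^{\tau(t_L-s)}$. Then (23) gives

$$\mathbb E\,T(G_L,z_*)\le\tau+Ce^{-\tau A}/z_*+o(1),$$

with $C$ independent of $A$ and $\tau$. Letting $A\to\infty$ and then $\tau\to0$ shows that $T(G_L,z_*)\to0$ in $L^1$.

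Since $\mathbb E\,T(G_L,z)\le\min\{1,C/z\}$, we may pass to the limit in (4). For $t=\infty$ the limit is 0, which agrees with $\lim_{t\to\infty}\Psi(t)=0$. For $t<\infty$ we get

$$\frac1N\operatorname{Tr}G_L^{1/2}\to\frac1\pi\int_0^\infty\zeta_t^{-1}(z)\,z^{-1/2}dz=\frac2\pi\int_0^1\zeta_t(\tau)^{1/2}d\tau=\Psi(t)^{1/2}.$$

This proves the first assertion. The spectral distributions are tight because their means converge, so convergence of $T$ for all $z>0$ implies weak convergence to a law $\mu_t$. Finally, the curves (22) with $\iota=1$ are the characteristics of (3), and those above pass through every point with $t,z>0$. Hence (3) holds. ∎

### 3.6 The emergence of heavy tails

**Corollary 3.1.** *The function $\Psi$ is continuous and strictly decreasing, with*

$$\Psi(t)=1-\frac t{12}+O(t^2)\quad(t\to0),\qquad\Psi(t)\sim\frac{8(\log t)^2}{\pi^2t}\quad(t\to\infty).$$

*If $x$ has law $\mu_t$, then as $t\to\infty$ the variable $tx$ converges in distribution to $2/V$, where $V$ has the Marchenko–Pastur law with ratio 1 and mean 1. The limiting singular values satisfy $\mathbb P(\sqrt{2/V}>y)\sim2\sqrt2/(\pi y)$.*

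**Proof:** The ratio $\sin\vartheta/\vartheta$ is strictly decreasing in $t\tau$, and equals $1-t\tau/3+O(t^2)$. This gives monotonicity and the expansion at 0.

For large $t$, the range $\tau\le1/t$ contributes at most $2t^{-1/2}$ to $\int\zeta_t^{1/2}d\tau$, because $\zeta_t\le1/\tau$. By the second formula in (16), the remaining range contributes $(2/t)^{1/2}(\log t+O(1))$.

The same formula gives $t\zeta_t(\tau)\to2(1-\tau)/\tau^2$. The Marchenko–Pastur equation says that $\tau=\mathbb E\frac s{V+s}$ satisfies $s=\tau^2/(1-\tau)$. Taking $s=2/z$ identifies the limit as the law of $2/V$. Lastly, $\mathbb P(V<w)\sim2\sqrt w/\pi$ as $w\to0$. ∎

So the tail exponent of the limit is 1, whatever the input. In the HTSR convention of Martin and Mahoney [16] this corresponds to the exponent $3/2$. The squared logarithm in $\Psi$ matches the entry for $\alpha=1$ in [7, Table 1].

## 4 Application: Pareto point clouds

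### 4.1 The full depth profile

Fix $0<\alpha<2$ and positive numbers $\lambda_k\sim k^{-1/\alpha}$. Following [7], let $x=(\lambda_kg_k)_{k\le d}$, with the $g_k$ independent $N(0,1)$. The inputs are $N$ independent copies of $\hat x=x/|x|$, independent of the network. We assume that $d/\log N\to\infty$.

This includes scales drawn independently from a Pareto distribution with tail exponent $\alpha$. Once sorted, these are distributed as a common multiple of $\Gamma_k^{-1/\alpha}$, where $\Gamma_k\sim k$ are the arrival times of a Poisson process, on which we may condition.

Define

$$S_\alpha=\int_0^\infty y\,\big(2\sinh\tfrac y2\big)^{\alpha-2}dy,\qquad\theta_N=\Big(\frac{\log N}{S_\alpha}\Big)^{2/\alpha},\qquad L_*=\frac{\theta_N^\beta}{\beta c_\varphi}.$$

Let $r^2=\sum_{k\ge1}\lambda_k^2g_k^2$, let $Y$ be as in (11) and independent of $r$, and put

$$\Phi(s)=\Big(\mathbb E\,\sqrt{\mathbb P\big(s^{1/\beta}Y>r^2\,\big|\,r\big)}\Big)^2.$$

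Since $r^2$ has no atoms, $\Phi$ is continuous. It increases from $\Phi(0)=0$ to $\Phi(\infty)=1$.

**Theorem 4.1.** *Let $N\to\infty$ with $m/(NL_*)\to\infty$. Then for every sequence of depths $L=o(m)$,*

$$\frac1N\mathrm{PP}(X_L)-\Phi\Big(\frac L{L_*}\Big)\Psi\Big(\frac{\gamma NL}m\Big)\to0\quad\text{in probability.}$$

| Depth | Limit of $\frac1N\mathrm{PP}(X_L)$ |
|---|---|
| $L\ll L_*$ | $0$ |
| $L\sim sL_*$ | $\Phi(s)$, rising |
| $L_*\ll L\ll m/N$ | $1$ |
| $L\sim tm/(\gamma N)$ | $\Psi(t)$, falling |
| $m/N\ll L\ll m$ | $0$ |

*Table 1: The five ranges of depth in Theorem 4.1.*

For ReLU, $L_*=\frac{3\pi}{\sqrt2}(\log N/S_\alpha)^{1/\alpha}$. For smooth activations $Y$ is exponential, and $\Phi(s)=\prod_k(1+\lambda_k^2/s)^{-1}$.

### 4.2 The rise

We show that a sample of size $N$ separates the tensors $\hat x^{\otimes p}$ precisely when $p$ exceeds about $\theta_N|x|^2$. The idea is that of the typical subspace in quantum information theory [23].

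Let $\mathrm{Poi}(\nu;p)=e^{-\nu}\nu^p/p!$. The vectors $\bigoplus_{p\ge0}\mathrm{Poi}(\theta|x|^2;p)^{1/2}\,\hat x^{\otimes p}$ have inner products $e^{-\theta|x-x'|^2/2}$. Let $A(\theta)$ be their second moment operator. In the Appendix we show that, for $a>\alpha/2$ with $a\ne1$,

$$\log\operatorname{Tr}A(\theta)^a=(1-a)\big(S_\alpha(a)+o(1)\big)\theta^{\alpha/2},\qquad\lim_{a\to1}S_\alpha(a)=S_\alpha,\tag{24}$$

uniformly for $\theta/\theta_N$ in a compact subset of $(0,\infty)$.

**Lemma 4.1.** *If $L/L_*\to s\in[0,\infty]$, then $\frac1N\operatorname{Tr}\bar Q_L^{1/2}\to\Phi(s)^{1/2}$ in probability.*

**Proof:** The left side lies in $[0,1]$ and is monotone in $L$, by Lemma 2.1. So we may assume that $0<s<\infty$. By (13), $\operatorname{Tr}\bar Q_L^{1/2}=\|F\|_1$, where $F$ has rows $F_i=\bigoplus_p\pi_L(p)^{1/2}\,\hat x_i^{\otimes p}$.

Fix a small $\delta>0$, and consider the pairs $(x,p)$ for which both $|x|$ and $p/\theta_N$ lie in $[\delta,1/\delta]$. Call such a pair *low* if $p\le(1-\delta)\theta_N|x|^2$, and *high* if $p\ge(1+\delta)\theta_N|x|^2$. Split the components of $F$ accordingly, as $F=F^{\rm lo}+F^{\rm hi}+F^{\rm rest}$.

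If $p$ has law $\pi_L$, then by (10) and (11), $(|x|^2,p/\theta_N)$ converges in distribution to $(r^2,s^{1/\beta}Y)$. The two coordinates of the limit are almost surely positive and unequal. So the upper limit of $\mathbb E|F_i^{\rm rest}|^2$ tends to 0 with $\delta$. The same is then true of $\frac1N\mathbb E\|F^{\rm rest}\|_1$.

For each $p$, let $A_p^{\rm lo}$ be the second moment operator of $\mathbf 1\{(x,p)\text{ is low}\}\,\hat x^{\otimes p}$, and define $A_p^{\rm hi}$ similarly. For low pairs, $p/|x|^2$ lies in $[\delta^3\theta_N,(1-\delta)\theta_N]$. Take a grid of $O(\theta_N)$ values $\theta_j$ in this interval, with spacing at most $\delta^2$. Every low pair satisfies $|\theta_j|x|^2-p|\le1$ for some $j$, and then $\mathrm{Poi}(\theta_j|x|^2;p)\ge cp^{-1/2}$. Hence

$$A_p^{\rm lo}\preceq Cp^{1/2}\sum_jA_p(\theta_j),$$

where $A_p(\theta)$ is the compression of $A(\theta)$ to tensors of degree $p$. The same holds for $A_p^{\rm hi}$, with a grid in $[(1+\delta)\theta_N,\delta^{-3}\theta_N]$.

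Compression does not increase eigenvalues. On positive operators, $\operatorname{Tr}(\cdot)^a$ is subadditive for $a<1$, and its $a$-th root is a norm for $a>1$ [4]. So the sum over the grid costs only a power of $\log N$. By (24), there are $\frac12<a<1<a'$ close to 1, and $c>0$, such that for large $N$ and all $p$,

$$\operatorname{Tr}(A_p^{\rm lo})^a\le N^{(1-a)(1-c)},\qquad\operatorname{Tr}(A_p^{\rm hi})^{a'}\le N^{-(a'-1)(1+c)}.\tag{25}$$

Let $H_p^{\rm lo}$ and $H_p^{\rm hi}$ be the corresponding $N\times N$ Gram matrices of the sample. By Jensen's inequality, $\mathbb E\operatorname{Tr}(H_p^{\rm lo})^a\le\operatorname{Tr}(NA_p^{\rm lo})^a\le N^{1-c(1-a)}$. The Gram matrix $H=\sum_p\pi_L(p)H_p^{\rm lo}$ of $F^{\rm lo}$ has $O(\theta_N)$ summands, so $\mathbb E\operatorname{Tr}H^a=o(N)$. Hölder's inequality gives $\mathbb E\|F^{\rm lo}\|_1=o(N)$.

For the high part, split the tensor space according to whether the eigenvalue of $A_p^{\rm hi}$ exceeds $N^{-1-c/2}$. This writes $H_p^{\rm hi}$ as a sum of two Gram matrices. By (25), the one from the large eigenvalues has expected trace at most $N^{1-(a'-1)c/2}$. The off-diagonal entries of the other have second moment at most $N^{-1-c/2}$. So the off-diagonal part of $H_p^{\rm hi}$ has expected trace norm $o(N)$, uniformly in $p$. Averaging over $p$ and using (5),

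$$\|F^{\rm hi}\|_1=\sum_i|F_i^{\rm hi}|+o(N)\quad\text{in }L^1.$$

Finally, $|F_i^{\rm hi}|$ differs from $\pi_L\{p>\theta_N|x_i|^2\}^{1/2}$ by at most $|F_i^{\rm rest}|$. These last square roots are independent and bounded, and their mean tends to $\Phi(s)^{1/2}$. Letting $N\to\infty$ and then $\delta\to0$ completes the proof. ∎

**Proof of Theorem 4.1:** We may assume that $L/L_*\to s\in[0,\infty]$.

Suppose that $s=\infty$, and put $L_0=\min\{L,\lceil(L_*m/N)^{1/2}\rceil\}$. Then $L_0=o(m/N)$ and $L_0/L_*\to\infty$. Since $\operatorname{Tr}\bar Q_{L_0}=N$, Cauchy–Schwarz and Lemma 4.1 give

$$\|\bar Q_{L_0}-I\|_1\le2\sqrt N\,\big(2N-2\operatorname{Tr}\bar Q_{L_0}^{1/2}\big)^{1/2}=o(N)$$

in probability. Along a further subsequence this holds almost surely. We then apply Theorem 3.1 conditionally on the inputs.

Suppose that $s<\infty$, so that $t_L\to0$. The bounds (20) hold for all inputs, so by (5) it suffices to study $\bar G_L$. The matrix $F-PF$ has rank at most one and norm at most $\sqrt N$. Hence $\frac1N\operatorname{Tr}\bar G_L^{1/2}=\frac1N\|PF\|_1\to\Phi(s)^{1/2}$.

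For the denominator, let $\rho_{ij}=\langle\hat x_i,\hat x_j\rangle$. By (13),

$$\Big|\frac1N\operatorname{Tr}\bar G_L-1\Big|\le\frac1{N^2}\sum_{i,j}\sum_{p\ge1}\pi_L(p)|\rho_{ij}|^p.$$

As $d\to\infty$, $|\rho_{12}|$ converges in distribution to a variable which is almost surely less than 1. The right side is at most $\mathbb E|\rho_{12}|+o(1)$ in probability, which settles the case $s=0$. If $s>0$ then $L\to\infty$, and the right side tends to 0 by (11). ∎

## 5 Conclusion

We have found the depth profile of the Patnaik–Pearson dimension in random networks at the edge of chaos. Two effects compete. At layer $\ell$, the activation replaces a fraction $1/\ell$ of the variance by new, nearly orthogonal directions. Finite width spreads the spectrum multiplicatively, at the constant rate $\gamma N/m$. The first effect dominates at small depth and the second at large depth, and equation (3) describes the passage between them.

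Our results require $m/N\to\infty$ and $L/m\to0$, and we have not obtained rates of convergence. They do not cover attention, skip connections or trained weights, so they do not by themselves account for the profiles measured in [1, 7, 22]. They give an exact untrained baseline for measurements of this kind. The natural next question is which further terms these features of a transformer add to (3).

## 6 Appendix: The spectrum of the Gaussian kernel

We derive (24). The non-zero eigenvalues of $A(\theta)$ are those of the integral operator with kernel $e^{-\theta|x-x'|^2/2}$, taken with respect to the law of $x$. This operator is a tensor product over the coordinates.

By Mehler's formula [19, Section 4.3.1], the factor for a coordinate of variance $\lambda^2$ has eigenvalues $(1-\varrho)\varrho^n$, $n\ge0$, where $\varrho/(1-\varrho)^2=u:=\theta\lambda^2$. Let

$$\mathcal H_a(u)=\frac1{1-a}\log\frac{(1-\varrho)^a}{1-\varrho^a}$$

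be the Rényi entropy of this geometric law. Then $\log\operatorname{Tr}A(\theta)^a=(1-a)\sum_{k\le d}\mathcal H_a(\theta\lambda_k^2)$.

The function $\mathcal H_a(u)$ increases with $u$ and decreases with $a$. It is $O(\log u)$ as $u\to\infty$, and for $a<1$ it is $O(u^a)$ as $u\to0$. Since $\lambda_k\sim k^{-1/\alpha}$ and $d/\theta^{\alpha/2}\to\infty$, comparison with an integral gives, for $a>\alpha/2$,

$$\theta^{-\alpha/2}\sum_{k\le d}\mathcal H_a(\theta\lambda_k^2)\to S_\alpha(a):=\int_0^\infty\mathcal H_a(w^{-2/\alpha})\,dw<\infty.$$

By dominated convergence, $S_\alpha(a)\to\int_0^\infty\mathcal H_1(w^{-2/\alpha})\,dw$ as $a\to1$, where $\mathcal H_1$ is the Shannon entropy. Put $\varrho=e^{-y}$. Then $w=(2\sinh\frac y2)^\alpha$ and $-d\mathcal H_1/dy=y\,(2\sinh\frac y2)^{-2}$. Integration by parts shows that the limit is $S_\alpha$. ∎
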